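# Exact Minimax Risks for Binning in Periodic Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning replaces $n$ responses by their averages over $m$ groups. For a periodic function observed with Gaussian noise at equally spaced points, we find, in two ranges of $m$, the smallest asymptotic $L^2$ risk that any binning followed by any estimator can reach. The bins may be arbitrary sets and may be random, but may not depend on the responses.

Let $N$ be the number of Fourier coefficients used by the minimax estimator on unbinned data, and let $m/N\to\rho<\infty$. For the Sobolev ellipsoids of orders one and two, we obtain the exact risk at every $\rho\ge1$. For higher orders, for analytic functions, and for the space of the periodic Gaussian kernel, we obtain it at every $\rho\ge5/4$. In these ranges, equal bins with one random shift are optimal among all partitions, and for finite orders every nonrandom partition is worse by a constant factor. The proof rests on a sharp inequality for partitions of the circle.

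For finite order $k$ we also find the exact risk when $m\to\infty$ and $m/N\to0$. There, disconnected random bins attain the constant $(2k/(2k+1))^{2k}\le4/9$. Shifted equal bins (with $m$ dividing $n$) cannot go below $1/2$, and nonrandom bins cannot go below $1$.

KEY WORDS: Aliasing, Asymptotic minimax risk, Binning, Optimal partition, Pinsker's theorem, Sobolev space.

## 1 Introduction

Consider the regression model

$$y_i=f(x_i)+\epsilon_i,\qquad x_i=\frac{i-1/2}{n},\quad i=1,\dots,n, \tag{1}$$

where $f$ has period one and the $\epsilon_i$ are independent $N(0,1)$. Kernel regularization on these data requires solving an $n\times n$ linear system. A common shortcut is to average the responses within $m$ bins and to work with the averages (see Hall et al 1998).

Shi and Yu (2006) studied this shortcut for equal bins and the periodic Gaussian kernel, whose risk on unbinned data had been found by Lin and Brown (2004). They proposed taking $m$ of the order of the effective dimension $N$ of the problem. This order is $n^{1/(2k+1)}$ for the Sobolev space of order $k$, and $\sqrt{\log n}$ for the Sobolev space of infinite order. Their experiments also compare regular bins with bins found by clustering. We ask how much can be gained, at the same number of bins, by choosing both the bins and the estimator freely.

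Several related questions have been answered. Yang et al (2017) showed that random linear sketches with dimension of order $N$ preserve the minimax rate of kernel regression, up to an unspecified constant. Pinsker's (1980) theorem has versions with sharp constants under a budget of bits (Zhu and Lafferty 2015) and under a budget of measurements of individual coefficients (Belitser 2015). In linear regression, Javanmard et al (2024) chose groups by minimizing an upper bound on the risk, which leads to a clustering problem. These results do not give the minimax risk under a budget of bins. The difficulty is that $m$ is comparable to $N$. The functions to be estimated then oscillate on the scale of one bin, so an expansion in the bin width is not available, and all partitions must be compared directly.

Section 2 defines the problem and recalls the unbinned risks. Section 3 gives the main tool: equal arcs retain more weighted Fourier energy than any other partition of the circle into $m$ measurable sets, for two families of weights.

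In section 4 we use this inequality to compute the minimax risk when $m/N\to\rho<\infty$. The results cover $\rho\ge1$ for $k=1,2$, and $\rho\ge5/4$ for the other classes. An optimal procedure shifts equal bins at random, undoes the attenuation caused by averaging, and shrinks. For finite $k$, no nonrandom partition does as well. For the space of infinite order, the results correct a statement of Shi and Yu (2006).

Section 5 shows that some restriction on $\rho$ is necessary. For finite $k$ and $1\ll m\ll N$, we construct optimal disconnected bins and prove that they beat equal bins. Section 6 summarizes the results and states the ranges left open.

## 2 Minimax Estimation from Binned Data

### 2.1 Function Spaces and Binning Schemes

Write $e_l(x)=e^{2\pi ilx}$, and let $\|\cdot\|$ be the $L^2$ norm on the circle $\mathbb R/\mathbb Z$. We consider ellipsoids of real functions,

$$\mathcal F=\Big\{f=\sum_{l\in\mathbb Z}\theta_le_l:\ \sum_l\gamma_l|\theta_l|^2\le Q\Big\}.$$

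The Sobolev ellipsoid $H^k(Q)$, for an integer $k\ge1$, has $\gamma_l=1+l^{2k}$. The analytic class $A_\alpha(Q)$ has $\gamma_l=e^{\alpha|l|}$. The ellipsoid of infinite order $H^\infty_\omega(Q)$, a ball in the space of the periodic Gaussian kernel, has $\gamma_l=e^{l^2\omega^2/2}$. On each class, $\sup|f|$ and $\int|f'|$ are bounded.

A *binning scheme* is a random partition $\Pi$ of the design points into at most $m$ sets. It is independent of the noise, and its law does not depend on $f$. An estimator may use the bin averages of the responses, the partition, and the random variables used to draw it. We study

$$R(n,m)=\inf_{\text{schemes}}\ \inf_{\hat f}\ \sup_{f\in\mathcal F}E\|\hat f-f\|^2,$$

where the expectation is over the noise and the scheme. The same quantity for nonrandom partitions is $R^{\rm fix}(n,m)$. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $m$ or $\Pi$.

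### 2.2 Asymptotic Risks without Binning

Define $N$ and $R_n$ as follows.

| Class | $N$ | $R_n$ |
|---|---|---|
| $H^k(Q)$ | $2\{(k+1)(2k+1)nQ/(2k)\}^{1/(2k+1)}$ | $\frac{k}{k+1}N/n$ |
| $A_\alpha(Q)$ | $2\alpha^{-1}\log n$ | $N/n$ |
| $H_\omega^\infty(Q)$ | $2\omega^{-1}\sqrt{2\log n}$ | $N/n$ |

In each case $R_n$ is the asymptotic minimax risk on the full data (Pinsker 1980, Nussbaum 1985, Lin and Brown 2004). We use this fact only to interpret our results.

## 3 The Extremal Property of Equal Bins

Let $\Pi$ be a partition of the circle into at most $m$ sets of positive measure. Let $B_\Pi$ be the orthogonal projection that replaces a function by its mean on each set. The energy retained at frequency $l$ is

$$\mu_l(\Pi)=\|B_\Pi e_l\|^2=\sum_{A\in\Pi}\frac1{|A|}\Big|\int_Ae_l\Big|^2 .$$

For $m$ equal arcs, $\mu_l=a_l^2$, where

$$a_l=\frac{\sin(\pi l/m)}{\pi l/m}.$$

We also write $\varphi(t)=t^2/\sin^2t$, so that $a_l^{-2}=\varphi(\pi l/m)$.

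Equal arcs are not optimal frequency by frequency. For $l\ge2$, binning by the value of $lx$ modulo one gives $\mu_l=a_1^2>a_l^2$. The next theorem says that such gains are paid for at other frequencies. Draw a uniform point of the circle, then a second uniform point from the same set of $\Pi$. Let $\Delta(\Pi)$ be the probability that their distance exceeds $1/m$.

**Theorem 1** *There are absolute constants $c>0$ and $m_0$ with the following property. Let $W_l=W_{-l}\ge0$ satisfy one of these conditions:*

*(a) $m\ge2$, $W_l$ is nonincreasing in $|l|$, and $W_l=0$ for $|l|\ge m/2$;*

*(b) $m\ge m_0$, $a_l^4W_l$ is nonincreasing in $|l|$, and $W_l=0$ for $|l|>2m/5$.*

*Then every partition $\Pi$ into at most $m$ sets satisfies*

$$\sum_lW_l\{a_l^2-\mu_l(\Pi)\}\ \ge\ c\,\Delta(\Pi)\sum_lW_l(l/m)^2\ \ge\ 0. \tag{2}$$

The proof is in the appendix. Part (a) implies that, for $m\ge2L+1$, equal arcs solve the $m$-means problem for the uniform distribution on the curve $x\mapsto(e_1(x),\dots,e_L(x))$. The case $L=1$ is the known optimal quantization of a circle (see Rosenblatt and Roychowdhury 2018). Part (b) allows weights that increase with frequency. We need it because the most attenuated frequencies are the most costly to estimate.

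To apply the theorem to model (1), we identify $x_i$ with the interval $((i-1)/n,i/n]$. A partition of the design then becomes a partition of the circle.

## 4 Optimal Binning

### 4.1 Shifted Binning Scheme

Draw $\zeta$ uniformly on the circle. Let $A_j$ be the arc of length $1/m$ centered at $z_j=\zeta+j/m$, and put $Y_j=(m/n)\sum_{x_i\in A_j}y_i$. Choose $0<L\le m/2$ and weights $\lambda_l=\lambda_{-l}\in[0,1]$ that vanish for $|l|\ge L$. Define

$$\hat f=\sum_{|l|<L}\frac{\lambda_l}{a_l}\Big\{\frac1m\sum_{j=1}^mY_je_{-l}(z_j)\Big\}e_l. \tag{3}$$

Its coefficients can be computed in $O(n+m\log m)$ operations. The random shift is the device used by Cranley and Patterson (1976) in numerical integration. Here it removes the cross terms between a frequency and its aliases.

**Proposition 1** *Put $\kappa_r=(1-\lambda_r)^2$ for $|r|<L$. For $|r|\ge L$, put $\kappa_r=1+\lambda_l^2$ if $r\equiv l\pmod m$ for some $|l|<L$, and $\kappa_r=1$ otherwise. Uniformly over $\mathcal F$, the estimator (3) satisfies*

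$$\big(E\|\hat f-f\|^2\big)^{1/2}\le\Big(\sum_r\kappa_r|\theta_r|^2+\frac1n\sum_{|l|<L}\frac{\lambda_l^2}{a_l^2}\Big)^{1/2}+O(m/n).$$

The proof is in the appendix. When $m=O(N)$, the last term is $o(\sqrt{N/n})$.

### 4.2 Lower Bounds for All Schemes

We use Gaussian priors that concentrate on the ellipsoid, as Pinsker (1980) did. We then bound the Bayes risk by its tangent at equal bins, as in the equivalence theory of optimal design (Kiefer 1974).

Let $I$ be a finite symmetric set of frequencies. Let $g$ be a real Gaussian polynomial with frequencies in $I$. Its coefficients in the real orthonormal trigonometric basis are independent and centered, with variance $S_l=S_{-l}>0$ at frequency $l$. Put $S={\rm diag}(S_l)_{l\in I}$.

The prior is the law of $Jg$. Here $J$ is a nonrandom real linear map into the trigonometric polynomials, such that $Jg-g$ has no frequencies in $I$. Except in section 4.4, $J$ is the identity. All these objects may depend on $n$. Finally, define

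$$(Tf)_A=|A|^{-1/2}\,\frac1n\sum_{x_i\in A}f(x_i)\quad(A\in\Pi),\qquad M=(TJ)^*(TJ).$$

The matrix $M$ has rank at most $m$.

**Proposition 2** *Suppose that $\Pr(Jg\in\mathcal F)\to1$ and $\max_lS_l=o({\rm tr}\,S)$.*

*(i) For every sequence of schemes and estimators,*

$$\sup_{\mathcal F}E\|\hat f-f\|^2\ge E\,{\rm tr}(S^{-1}+nM)^{-1}-o({\rm tr}\,S).$$

*(ii) Suppose also that $m=O(N)$, that $I\subset\{|l|<m/2\}$, that $\|J\|\le2$, and that $Jg$ has degree at most $3m/2$. For a fixed $\varepsilon>0$, let*

$$S_l=\frac{\nu_l}{na_l^2(1-\nu_l)},\qquad0<\nu_l\le1-\varepsilon. \tag{4}$$

*Then*

$$\sup_{\mathcal F}E\|\hat f-f\|^2\ge\frac1n\sum_{l\in I}\frac{\nu_l}{a_l^2}+\frac1nE\sum_{l\in I}\frac{\nu_l^2}{a_l^4}\big(a_l^2-\|B_\Pi Je_l\|^2\big)-o(N/n). \tag{5}$$

The proof is in the appendix. When $J$ is the identity, the second sum in (5) has the form treated in Theorem 1. We also need a standard dimension bound.

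**Lemma 1** *Suppose that $\mathcal F$ contains the centered ball of radius $r$ in a space of dimension $d$. Suppose that $T$ has rank at most $d'<d$ on this space for every partition in the scheme. Then every estimator has maximal risk at least $r^2(1-d'/d)$. For a nonrandom partition it is at least $r^2$.*

**Proof:** Draw $f$ uniformly from the sphere of radius $r$. Given the partition, let $f_0$ be the component of $f$ in the kernel of $T$. Changing the sign of $f_0$ preserves the prior and the law of the bin averages. The Bayes risk is therefore at least $E\|f_0\|^2\ge r^2(1-d'/d)$. For a nonrandom partition, use two opposite vectors of norm $r$ in the kernel. □

### 4.3 Asymptotic Minimax Risks

We begin with the two classes of infinitely smooth functions. Put

$$\Psi(s)=\int_0^1\varphi(\pi su/2)\,du,\qquad0<s\le1.$$

This function increases from $1$ to $\Psi(1)=2\log2\approx1.39$, and $\Psi(4/5)\approx1.22$.

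**Theorem 2** *Let $\mathcal F$ be $H^\infty_\omega(Q)$ or $A_\alpha(Q)$, and let $m/N\to\rho<\infty$.*

*(i) If $\rho\ge5/4$, then $R(n,m)/R_n\to\Psi(1/\rho)$, and shifted equal bins attain the limit.*

*(ii) If $1<\rho<5/4$, all limit points of $R(n,m)/R_n$ lie in $[\Psi(4/5),\Psi(1/\rho)]$.*

*(iii) If $\rho<1$, then $R(n,m)/R_n\to\infty$.*

**Proof:** For $\rho>1$, use (3) with $L=N/2$ and $\lambda_l=1$ for $|l|<L$. Since $\gamma_r\ge n$ for $|r|\ge L$, the bias term in Proposition 1 is at most $2Q/n=o(N/n)$. The variance term is a Riemann sum asymptotic to $\Psi(1/\rho)N/n$. This proves both upper bounds.

Let $\rho\ge5/4$. Use (4) with $\nu_l=1-\varepsilon$ on $I=\{|l|\le(1-\varepsilon)N/2\}$. On $I$ we have $\gamma_l\le n^{1-\varepsilon}$ and $S_l\asymp1/n$. Hence $\sum\gamma_lS_l\to0$, and Proposition 2 applies. The weights $\nu_l^2/a_l^4$ satisfy condition (b) for large $n$. By (2) and (5),

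$$\liminf R(n,m)/R_n\ge(1-\varepsilon)^2\,\Psi((1-\varepsilon)/\rho).$$

Letting $\varepsilon\to0$ proves (i). The lower bound in (ii) follows because $R(n,m)$ is nonincreasing in $m$.

For (iii), fix $\rho<\rho'<1$. Apply Lemma 1 to the polynomials of degree at most $\rho'N/2$, with $r^2=Qn^{-\rho'}$. This gives $R(n,m)\ge cn^{-\rho'}$. □

Theorem 4 of Shi and Yu (2006) states that their estimator reaches the risk $R_n$ on $H^\infty_\omega(Q)$ with $O(\sqrt{\log n})$ bins. Theorem 2 shows that no procedure does so. The discrepancy comes from their bias calculation, in which the attenuation factor of a bin is replaced by one. As $m/n\to0$, that factor is asymptotic to $a_l$, which is not close to one when $l$ is comparable to $m$.

We turn to finite order. For $0<s\le1$, put

$$U_k(s)=\frac{(k+1)(2k+1)}k\int_0^1u^k(1-u^k)\,\varphi(\pi su/2)\,du,$$

$$V_k(s)=\frac{k+1}k\int_0^1(1-u^k)\,\varphi(\pi su/2)\,du.$$

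Both functions are increasing and exceed one. Let $s_1=s_2=1$, let $s_k=4/5$ for $k\ge3$, and put

$$\rho_k=s_k^{-1}U_k(s_k)^{-1/(2k+1)}.$$

Thus $\rho_k<1$ for $k=1,2$, and $\rho_k<5/4$ for all $k$.

**Theorem 3** *Let $\mathcal F=H^k(Q)$ and $m/N\to\rho\in[\rho_k,\infty)$. Let $s\in(0,s_k]$ be the unique solution of $(\rho s)^{2k+1}U_k(s)=1$. Then*

$$\frac{R(n,m)}{R_n}\to\frac{V_k(s)}{U_k(s)^{1/(2k+1)}}. \tag{6}$$

*The limit is attained by (3) with $L=sm/2$ and $\lambda_l=(1-|l/L|^k)_+$.*

**Proof:** Riemann sums and the equation for $s$ give

$$\frac1n\sum_{|l|<L}\frac{\lambda_l(1-\lambda_l)}{a_l^2}\sim QL^{-2k},\qquad R^*:=\frac1n\sum_{|l|<L}\frac{\lambda_l}{a_l^2}\sim\rho sV_k(s)R_n. \tag{7}$$

It suffices to show that $R(n,m)\sim R^*$.

For the upper bound, we check that $\kappa_r\le|r/L|^{2k}$ for every $r$. This is immediate unless $|r|\ge L$ and $r\equiv l\pmod m$ with $u=|l|/L<1$. In that case $|r|\ge m-|l|\ge(2-u)L$, and

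$$(2-u)^{2k}\ge\{1+k(1-u)\}^2\ge1+(1-u^k)^2=\kappa_r.$$

The bias term in Proposition 1 is thus at most $QL^{-2k}$. By (7), the risk is at most $(1+o(1))R^*$.

For the lower bound, use (4) with $\nu_l=(1-\varepsilon)\lambda_l$ on $I=\{|l|<L\}$. Since $1-\nu_l\ge1-\lambda_l=|l/L|^k$,

$$\sum_l l^{2k}S_l\le(1-\varepsilon)\frac{L^{2k}}n\sum_{|l|<L}\frac{\lambda_l(1-\lambda_l)}{a_l^2}\to(1-\varepsilon)Q.$$

Also $\max S_l=O(1/n)$, ${\rm tr}\,S\asymp N/n$, and $\max\gamma_lS_l=O(1/N)$. The squared ellipsoid norm of $g$ therefore has mean at most $(1-\varepsilon)Q+o(1)$ and variance $O(1/N)$. So Proposition 2 applies.

We next check that $W_l=\nu_l^2/a_l^4$ is covered by Theorem 1. If $s\le4/5$, condition (b) holds. For $k\le2$ and $s\le1$, treat $v=2|l|/m<s$ as a continuous variable. The product formula for the sine gives

$$\frac d{dv}\log\varphi(\pi v/2)=\sum_{j\ge1}\frac{4v}{4j^2-v^2}\le2v.$$

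The derivative of $\log\{1-(v/s)^k\}$ is $-1/(s-v)$ for $k=1$ and $-2v/(s^2-v^2)$ for $k=2$. Both are at most $-2v$. Hence $\lambda_l/a_l^2$ is nonincreasing in $|l|$, and condition (a) holds.

Now (2) and (5) give $R(n,m)\ge(1-\varepsilon-o(1))R^*$. Let $\varepsilon\to0$. □

For $k=1$, the end of the range is $\rho_1\approx0.91$, where the limit (6) is about $1.07$. For $k=2$ the corresponding values are $0.92$ and $1.12$. For comparison, the risk stated by Shi and Yu (2006) for $k=1$ is $3^{2/3}R_n\approx2.08R_n$.

### 4.4 Nonrandom Bins

The shift in Theorem 3 cannot be replaced by a better choice of fixed bins.

**Theorem 4** *Under the assumptions of Theorem 3, $\liminf R^{\rm fix}(n,m)/R(n,m)>1$.*

The idea is that a nearly optimal partition must resemble equal arcs, and so must have aliases. If the partition is known in advance, these aliases can be used to cancel part of the signal. Let $\Phi$ be the Fourier multiplier

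$$\Phi e_r=\big(1-2\big||r|/m-1\big|\big)_+\,e_r .$$

Its values lie in $[0,1]$ and vanish unless $m/2<|r|<3m/2$. The following lemma is proved in the appendix.

**Lemma 2** *Fix $0<\xi_1<\xi_2<1/2$. There is $c>0$ such that, for all large $m$ and every partition into at most $m$ sets,*

$$\Delta(\Pi)+\min_{\xi_1\le|l|/m\le\xi_2}\|\Phi B_\Pi e_l\|^2\ge c.$$

**Proof of Theorem 4:** Take any sequence of nonrandom partitions, and take $g$ as in the proof of Theorem 3. Let $P$ be the projection on the frequencies $\Lambda=\{L/4\le|l|\le L/2\}$. For a small fixed $\tau\in(0,1)$, put

$$Jg=g-\tau\,\Phi B_\Pi Pg.$$

The two terms have disjoint frequencies. The second adds at most $\tau^2\{1+(3m/2)^{2k}\}\|Pg\|^2$ to the squared ellipsoid norm. On $\Lambda$ we have $S_l\le C/n$, with $C$ independent of $\varepsilon$. The addition is therefore at most $C_1\tau^2Q$ with probability tending to one, where $C_1$ does not depend on $\varepsilon$ or $\tau$. Choose $\varepsilon=2C_1\tau^2$, with $\tau$ so small that $\varepsilon<1/2$. Then Proposition 2 applies.

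For $l\notin\Lambda$, we have $\|B_\Pi Je_l\|^2=\mu_l$. For $l\in\Lambda$, put $w=B_\Pi e_l$. Since $\langle w,\Phi w\rangle\ge\|\Phi w\|^2$,

$$\|B_\Pi Je_l\|^2=\mu_l-2\tau\langle w,\Phi w\rangle+\tau^2\|B_\Pi\Phi w\|^2\le\mu_l-\tau\|\Phi w\|^2.$$

On $\Lambda$ we have $\nu_l\ge1/4$ and $s/8\le|l|/m\le s/4$. Thus (2) and (5) bound the maximal risk below by

$$(1-\varepsilon)R^*+c\,\frac Nn\Big\{\Delta(\Pi)+\tau\min_{l\in\Lambda}\|\Phi B_\Pi e_l\|^2\Big\}-o(N/n).$$

By Lemma 2 this is at least $\{1-2C_1\tau^2+c'\tau-o(1)\}R^*$, with $c'>0$ independent of $\tau$. A small enough $\tau$ proves the theorem. □

## 5 Binning with Few Bins

When $m$ is much smaller than $N$, bias dominates the risk and the optimal scheme changes.

**Theorem 5** *Let $\mathcal F=H^k(Q)$, $m\to\infty$ and $m/N\to0$. Put $r_m=Q(2/m)^{2k}$.*

*(i) $R(n,m)\sim\{2k/(2k+1)\}^{2k}\,r_m$.*

*(ii) Suppose that $m$ divides $n$. Any estimator based on $m$ equal blocks of cyclically consecutive points, with any random offset, has maximal risk at least $(1/2-o(1))r_m$.*

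*(iii) $R^{\rm fix}(n,m)\ge(1-o(1))r_m$.*

The constant in (i) decreases from $4/9$ to $1/e$ as $k$ grows. It is the constant for randomized approximation from $m$ unrestricted noiseless linear functionals. The idea of omitting Fourier coefficients at random also comes from that theory (Mathé 1991, Novak 1992).

What has to be shown is that averages over disjoint sets can do equally well. Splitting each functional into its positive and negative parts would double the number of bins. The next lemma, proved in the appendix, avoids this loss.

**Lemma 3** *Fix $\varepsilon\in(0,1)$ and an integer $d\ge1$. Let $q$ be odd and $m^2\le n$. Let $\Omega\subset\{1,\dots,m\}$ be a union of $d'\le d$ blocks of $q$ consecutive integers. There is a scheme with at most $2(1+\varepsilon)^2d'q+C$ bins that gives estimates satisfying $E|\hat\theta_l-\theta_l|^2\le C/n$ for all $l\in\Omega\cup\{0\}$ and $f\in H^k(Q)$. The constant $C$ depends only on $\varepsilon$, $d$ and $Q$.*

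**Proof of Theorem 5:** For the lower bound in (i), take an integer $L\sim(2k+1)m/(4k)$. Use the constant variances $S_l=(1-\varepsilon)Q/\sum_{|j|\le L}\gamma_j$ on $|l|\le L$. The squared ellipsoid norm of $g$ has mean $(1-\varepsilon)Q$ and variance $O(1/m)$. Since $M$ has rank at most $m$, Proposition 2(i) gives

$$R(n,m)\ge(2L+1-m-o(m))S_0\sim(1-\varepsilon)QL^{-2k}.$$

Letting $\varepsilon\to0$ gives the required bound.

For the upper bound, fix $\varepsilon$ and $d$. Split $\{1,\dots,L\}$, where now $L=dq$, into $d$ consecutive blocks of odd length $q$. We select block $j$ with probability $\pi_j=1-\{(j-1)/d\}^{2k}$. To do so, lay intervals of lengths $\pi_j$ end to end, and select those that meet a uniformly shifted copy of $\mathbb Z$. At most $2kd/(2k+1)+2$ blocks are selected.

Apply Lemma 3 to the selected blocks, with $q$ the largest odd integer for which its bound is always at most $m$. Then

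$$L=\frac{(2k+1)m}{4k}\{1+O(\varepsilon+1/d)+o(1)\},$$

and $L\le m$. Use the resulting estimates and their conjugates, and set the other coefficients to zero. Frequency $l$ is omitted with probability at most $|l/L|^{2k}$. Hence the risk is at most

$$QL^{-2k}+Cm/n. \tag{8}$$

Since $m/n=o(r_m)$, letting $\varepsilon\to0$ and $d\to\infty$ proves (i).

For (ii), let $l=\lfloor(m-1)/2\rfloor$. The vectors of block averages of $e_l$ and $e_{l-m}$ are both multiples of $(e^{2\pi ilj/m})_{j=1}^m$. So $T$ has rank at most two on the four-dimensional space with frequencies $\pm l$ and $\pm(m-l)$. Apply Lemma 1 with $r^2=Q/\gamma_{m-l}\sim r_m$.

For (iii), apply Lemma 1 to the polynomials of degree at most $\lceil m/2\rceil$. □

The bound (8) and part (ii) remain valid when $m/N\to\rho>0$, and then $m/n\asymp\rho^{2k+1}r_m$. Shifted equal bins are therefore also suboptimal for all sufficiently small positive $\rho$.

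## 6 Summary

We have computed the asymptotic minimax risk of periodic regression from $m$ bin averages, optimized over all estimators and all partitions that do not depend on the responses. Shifted equal bins are optimal when $m/N\to\rho<\infty$, provided that $\rho\ge\rho_k$ for order $k$, or $\rho\ge5/4$ for the infinitely smooth classes. For finite order the randomization is necessary. For finite order and $1\ll m\ll N$, disconnected bins match unrestricted linear functionals and equal bins do not.

The exact risk remains open for $0<\rho<\rho_k$ in the Sobolev case, and so does the point at which equal bins stop being optimal. For the infinitely smooth classes it remains open for $1\le\rho<5/4$. The number $5/4$ comes from our kernel estimates, and we do not claim that it is the true threshold.

## Appendix

**Proof of Theorem 1:**

Put $h=1/m$ and $K(x)=\sum_lW_l\cos2\pi lx$. Then

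$$\sum_lW_l\mu_l(\Pi)=\sum_{A\in\Pi}\frac1{|A|}\iint_{A\times A}K(x-y)\,dx\,dy.$$

Every term of $K$ is nonincreasing on $[0,h]$. Define

$$\beta=\frac2{h^2}\int_0^hxK(x)\,dx,\qquad\delta=\beta-\max_{h\le x\le1/2}K(x).$$

*Step 1: the left side of (2) is at least $\delta\Delta(\Pi)$.* On the circle, let $G(x)=(K(x)-\beta)1\{|x|\le h\}$, and put $\sigma=\int G$. By the choice of $\beta$, we have $\int_0^hxG(x)dx=0$. Integration by parts gives

$$\frac\sigma2=\int_0^hG(x)(1-2x/h)\,dx=-\int_0^hG'(x)(x-x^2/h)\,dx\ge0.$$

For a measurable set $A$, let $v(t)=|A\setminus(A+t)|$. This function is even, continuous and subadditive, and

$$\iint_{A\times A}G(x-y)\,dx\,dy=\sigma|A|-2\int_0^hG(t)v(t)\,dt.$$

Put $F(t)=\int_0^tv$. Integrating $v(t)\le v(u)+v(t-u)$ over $0\le u\le t$ gives $tF'(t)\le2F(t)$. So $F(t)/t^2$ is nonincreasing. Hence $F_0(t)=F(t)-t^2F(h)/h^2$ is nonnegative on $[0,h]$ and vanishes at both ends. Therefore

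$$\int_0^hGv=\int_0^hGF_0'=-\int_0^hG'F_0\ge0.$$

We have shown that $\iint_{A\times A}G\le\sigma|A|$ for every measurable $A$. Equality holds for an arc of length $h$, because then $v(t)=t$ on $[0,h]$.

Now $K=\beta+G$ at distances up to $h$, and $K\le\beta-\delta$ at larger distances. Summing over at most $m$ sets gives

$$\sum_lW_l\mu_l(\Pi)\le m\sigma+\beta-\delta\Delta(\Pi).$$

For equal arcs the same calculation gives $\sum_lW_la_l^2=m\sigma+\beta$. This completes Step 1.

*Step 2: reduction to truncated weights.* Inequality (2) is linear in $W$. It suffices to treat $W_l=1\{|l|\le L\}$ in case (a), and $W_l=a_l^{-4}1\{|l|\le L\}$ in case (b), for integers $L$. The case $L=0$ is trivial. Let $L\ge1$ and $q=2L+1\le m$. We must show that $\delta\ge c\sum W_l(l/m)^2$.

With $t_l=\pi l/m$, we have $\beta=\sum W_lb(t_l)$, where

$$b(t)=2\int_0^1u\cos(2tu)\,du=\frac d{dt}\frac{\sin^2t}t.$$

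The function $b(t)-\cos2t$ is positive on $(0,\pi/2]$ and asymptotic to $t^2$ at zero. Also $K$ is nonincreasing on $[0,1/q]$. So for $h\le x\le1/q$,

$$\beta-K(x)\ge\sum_lW_l\{b(t_l)-\cos2t_l\}\ge c\sum_lW_lt_l^2.$$

The weights are bounded, so it remains to prove $\beta-K(x)\ge cq$ for $1/q\le x\le1/2$. Put $z=\pi qx\in[\pi,\pi q/2]$. Write $D_j(x)=\sin((2j+1)\pi x)/\sin\pi x$ for the Dirichlet kernel.

*Step 3: case (a).* Here $K=D_L=\sin z/\sin(z/q)$. This is nonpositive for $z\le2\pi$. For $z\ge2\pi$ we have $\sin(z/q)\ge4/q$. Thus $K\le q/4$.

The function $b$ is even and decreases on $[0,\pi/2]$. Its mean on that interval is $4/\pi^2$, and $|b''|\le2$. The error bound for the midpoint rule gives

$$\frac\beta q\ge\frac1q\sum_{|l|\le L}b(\pi l/q)\ge\frac4{\pi^2}-\frac{\pi^2}{12q^2}>0.31,$$

since $q\ge3$. This proves (a).

*Step 4: case (b).* Put $t_*=2\pi/5$. The weights $W_l=\varphi(t_l)^2$ increase on $0\le l\le L$ from $1$ to at most $\varphi(t_*)^2<3.05$. Summation by parts gives

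$$K=W_LD_L-\sum_{l=0}^{L-1}(W_{l+1}-W_l)D_l\le\frac{3.05(\sin z)_++2.05}{\sin(z/q)}.$$

The numerator is at most $0.66\min(z,3\pi)$. On $[\pi,2\pi]$ and on $[3\pi,\infty)$ this is immediate. On $[2\pi,3\pi]$, the minimum of $0.66z-3.05\sin z$ occurs at $\cos z=0.66/3.05$ and exceeds $2.06$. It follows that $K\le0.67q$ once $L$ exceeds an absolute constant.

Next, direct calculation gives $\varphi^2b=\psi$, where $\psi(t)=\varphi(t)-t\varphi'(t)$. The series

$$\varphi(t)=1+t^2/3+t^4/15+2t^6/189+\cdots$$

has positive coefficients, so $\psi'=-t\varphi''\le0$ on $[0,t_*]$. Since $|t_l|\le t_*|l|/L$,

$$\frac\beta q\ge\frac1q\sum_{|l|\le L}\psi(t_*l/L)\ \longrightarrow\ \frac2{t_*}\int_0^{t_*}\varphi-\varphi(t_*)\qquad(L\to\infty).$$

The four displayed terms of the series show that the mean of $\varphi$ on $[0,t_*]$ exceeds $1.214$. Also $\varphi(t_*)<1.746$. So there is an absolute $L_0$ such that $\beta\ge0.68q$ and $K\le0.67q$ for $L\ge L_0$.

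For each of the finitely many $L<L_0$, let $m\to\infty$. Then $W_l\to1$ for $|l|\le L$ and $\beta\to q$, while Step 3 gives $K\le q/4+o(1)$ uniformly on $[1/q,1/2]$. A large enough $m_0$ completes the proof. □

**Proof of Proposition 1:**

The distribution function of the design differs from the uniform one by at most $1/(2n)$. Integration by parts gives

$$E(Y_j\mid\zeta)=m\int_{A_j}f+O(m/n),$$

uniformly in $j$, $\zeta$ and $f$. We have $a_l\ge2/\pi$ for $|l|<L$. By the discrete Parseval identity, these errors change (3) by $O(m/n)$ in norm.

Without these errors, the braces in (3) have conditional mean

$$\sum_{j\in\mathbb Z}\theta_{l+jm}\,a_{l+jm}\,e^{2\pi ijm\zeta}.$$

Their conditional variance is $1/n$. Averaging over $\zeta$ removes the cross terms, so the mean squared error at a frequency $|l|<L$ is

$$(1-\lambda_l)^2|\theta_l|^2+\lambda_l^2\sum_{j\ne0}\frac{a_{l+jm}^2}{a_l^2}|\theta_{l+jm}|^2+\frac{\lambda_l^2}{na_l^2}.$$

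Here $a_{l+jm}^2/a_l^2=l^2/(l+jm)^2\le1$. The integers with $|l|<L$ are distinct modulo $m$. Sum over them and add $\sum_{|r|\ge L}|\theta_r|^2$. □

**Proof of Proposition 2:**

Given the scheme, the bin averages are equivalent to $\sqrt n\,TJg$ plus standard Gaussian noise. The posterior covariance of $g$ is $(S^{-1}+nM)^{-1}$. Every estimator $\hat g$ therefore satisfies $E\|\hat g-g\|^2\ge E\,{\rm tr}(S^{-1}+nM)^{-1}$.

Given $\hat f$, let $\hat g$ be its projection on the centered ball of squared radius $2\,{\rm tr}\,S$ in the space with frequencies in $I$. Let $\mathcal E$ be the event that $g$ lies in this ball and $Jg\in\mathcal F$. The assumptions and Chebyshev's inequality give $\Pr(\mathcal E)\to1$. On $\mathcal E$ we have $\|\hat g-g\|\le\|\hat f-Jg\|$. Since $E\|g\|^4\le3({\rm tr}\,S)^2$, the Cauchy–Schwarz inequality bounds the contribution of $\mathcal E^c$ by $C\,{\rm tr}\,S\,\Pr(\mathcal E^c)^{1/2}$. This proves (i).

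For (ii), use the basis $e_l$, in which $S$ is still diagonal. A positive definite matrix $X$ satisfies $(X^{-1})_{ll}\ge1/X_{ll}$. Put $C_l=\nu_l/(na_l^2)$, so that $1/C_l=1/S_l+na_l^2$. By convexity of $1/x$,

$$\frac1{1/S_l+nM_{ll}}\ge C_l+nC_l^2(a_l^2-M_{ll}).$$

The integral of $e_r$ over $((i-1)/n,i/n]$ equals $n^{-1}e_r(x_i)\sin(\pi r/n)/(\pi r/n)$. Hence $M_{ll}=\|B_\Pi DJe_l\|^2$, where $D$ is a Fourier multiplier equal to $1+O(m^2/n^2)$ on $|r|\le3m/2$. So $M_{ll}=\|B_\Pi Je_l\|^2+o(1)$ uniformly. Summing over $l$ and using ${\rm tr}\,S=O(N/n)$ gives (5). □

**Proof of Lemma 2:**

Suppose that the lemma fails. Then there is a sequence with $m\to\infty$, $\Delta(\Pi)\to0$ and $\|\Phi B_\Pi e_l\|\to0$, where by symmetry $\xi=l/m\in[\xi_1,\xi_2]$.

*Step 1: the bins are close to arcs.* Let $\delta_A$ be the probability that two independent uniform points of $A$ are more than $1/m$ apart. Then $\Delta(\Pi)=\sum|A|\delta_A$. We claim that some arc $I_A$ of length $1/m$ satisfies

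$$|A\setminus I_A|\le3\sqrt{\delta_A}\,|A|.$$

This is trivial if $\delta_A\ge1/9$. Otherwise take $\delta_A<\delta<1/9$. By averaging, some arc of length $2/m$ contains a fraction at least $1-\delta$ of $A$. Remove from each end a piece containing a fraction $\sqrt\delta$ of $A$. What remains has length at most $1/m$, since otherwise $\delta_A\ge2\delta$. Letting $\delta\downarrow\delta_A$ proves the claim.

Thus $\sum|A\setminus I_A|\le\eta$ for some positive $\eta\to0$. Since $\sum|I_A|\le1$, we also have $\sum|I_A\setminus A|\le\eta$.

List the left endpoints of the arcs $I_A$ cyclically as $u_j$, and let $A_j$ be the corresponding bins. Let $\Pi'$ be the partition into the arcs $A_j'=[u_j,u_{j+1})$, with lengths $\ell_j$. The arcs $I_A$ leave uncovered a set of measure $\sum(\ell_j-1/m)_+\le\eta$. Since $\sum(\ell_j-1/m)\ge0$, we get

$$\sum_j|\ell_j-1/m|\le2\eta,\qquad\sum_j|A_j\triangle A_j'|\le4\eta. \tag{9}$$

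The second bound shows that $B_\Pi e_l-B_{\Pi'}e_l$ has $L^1$ norm at most $12\eta$. Both functions are bounded by one, so their $L^2$ distance tends to zero. Hence $\|\Phi B_{\Pi'}e_l\|\to0$.

*Step 2: equal arcs have aliases.* Let $B_u$ be the binning operator for $m$ equal arcs with an endpoint at $u$. The function $B_ue_l$ has frequencies $l+jm$, with coefficients of modulus $|a_la_{l+jm}|$. Only $j=\pm1$ survive $\Phi$. So for every $u$ and $x$,

$$|\Phi B_ue_l(x)|\ge a_l(1-2\xi)\frac{\sin\pi\xi}\pi\Big(\frac1{1-\xi}-\frac1{1+\xi}\Big)\ge c_1>0.$$

*Step 3: local comparison.* The operator $\Phi$ is convolution with the periodization of

$$m\cos(2\pi mx)\Big\{\frac{\sin(\pi mx/2)}{\pi mx/2}\Big\}^2.$$

This kernel is bounded by $Cm$. Its $L^1$ norm outside $[-p/m,p/m]$ is at most $C/p$.

Fix a large integer $p$, and call $j$ good if $\sum_{|i-j|\le p+1}|m\ell_i-1|\le\sqrt\eta$. By (9) and Markov's inequality, the good arcs $A_j'$ cover a set of measure $1-o(1)$.

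For good $j$, the endpoints of $\Pi'$ within distance $p/m$ of $A_j'$ are within $\sqrt\eta/m$ of the corresponding points of $u_j+\mathbb Z/m$. On this neighborhood, $B_{\Pi'}e_l-B_{u_j}e_l$ therefore has $L^1$ norm $o(1/m)$. It is bounded by two everywhere. Consequently

$$|\Phi B_{\Pi'}e_l|\ge c_1-C/p-o(1)\quad\text{on }A_j'.$$

For large $p$ this contradicts Step 1. □

**Proof of Lemma 3:**

Write $q=2q_0+1$, $p=\lceil\varepsilon q_0\rceil$ and $q'=q+2p$. The de la Vallée Poussin kernel $V=D_{q_0+p}D_p/(2p+1)$ has Fourier coefficients equal to one on $|r|\le q_0$ and zero on $|r|>q_0+2p$. Hence

$$e_r(x)=\frac1{q'}\sum_{j=1}^{q'}e_r(j/q')V(x-j/q'),\qquad|r|\le q_0. \tag{10}$$

By the Cauchy–Schwarz inequality and the discrete Parseval identity,

$$\frac1{q'}\sum_{j=1}^{q'}|V(x-j/q')|\le\Big(\frac{q'}{2p+1}\Big)^{1/2}\le(1+1/\varepsilon)^{1/2}.$$

For each block, with center $l_0$, take the real and imaginary parts of $e_{-l_0}(x)V(x-j/q')/q'$ for $j=1,\dots,q'$. This gives $2d'q'$ real functions $w_a$ with $\sum_a|w_a|\le C$. By (10), each $e_{-l}$ with $l\in\Omega$ is a linear combination of them, with coefficients of modulus at most one.

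Divide the indices $a$ into groups $\Gamma$ of size $\lceil1/\varepsilon\rceil$, the last possibly smaller. Put $v_\Gamma=\sum_{a\in\Gamma}|w_a|$. The functions

$$v_\Gamma\qquad\text{and}\qquad v_\Gamma+w_a\quad(a\in\Gamma)$$

are nonnegative. There are at most $2(1+\varepsilon)d'q'+1$ of them, and their sum is at most a constant $C_2$. Divide them by $C_2$ and call the results $p_b$. Put $x_i$ in bin $b$ with probability $p_b(x_i)$, independently over $i$, and put the unassigned points in one further bin. The number of bins is as stated.

For $l\in\Omega$, we can write $e_{-l}=\sum_bc_bp_b$ with $|c_b|\le C_2\lceil1/\varepsilon\rceil$. Give the extra bin the coefficient zero, and let $b(i)$ be the bin of $x_i$. The estimate

$$\hat\theta_l=\frac1n\sum_ic_{b(i)}y_i$$

depends on the responses only through the bin averages. Its variance is at most $C/n$, because $f$ is bounded and the terms are independent. Its mean is

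$$\frac1n\sum_ie_{-l}(x_i)f(x_i)=\theta_l+O(m/n),$$

since $e_{-l}f$ has total variation $O(m)$. As $m^2\le n$, the mean squared error is at most $C/n$. The overall mean of the responses estimates $\theta_0$ with the same accuracy. □
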